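\documentclass[journal,onecolumn,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TV}{\mathcal{V}}
\newcommand{\xa}{x_{\mathrm a}}
\newcommand{\xj}{x_{\mathrm j}}
\newcommand{\sa}{\sigma_{\mathrm a}}
\newcommand{\sj}{\sigma_{\mathrm j}}

\begin{document}
\title{Covert Communication in Continuous-Time Systems with a Key of Constant Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Towsley and Goeckel showed that an uninformed jammer lets transmitter Alice communicate with receiver Bob at a positive rate over a continuous-time Gaussian channel while remaining covert from warden Willie. Their constructions use an infinitely long key. We show that, for uniformly distributed messages, a key whose length does not depend on the transmission time is enough. This holds at every noise level at Willie, and it requires only upper bounds on the delay and the gain of Alice's signal, relative to the jammer's, at his receiver. The rate is proportional to the covertness parameter $\epsilon$, which is the optimal order. We also determine how much key is needed. If Bob's relative gain is not one that Willie may have, no key is needed. If it is, and Willie's possible gains form a closed interval bounded away from zero, then the least number of keys that supports a positive rate at average error probability $\delta$ is $(1+o(1))/(\epsilon\lambda_\delta)$ as $\epsilon\to0$. Here $\lambda_\delta$ is explicit, and $\lambda_\delta\sim4\delta$ for small $\delta$. The lower bound applies to every code and every uninformed jamming strategy.
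\end{abstract}

\section{Introduction}
Encryption protects the content of a message but leaves its transmission visible. In covert communication, a transmitter (Alice) must deliver a message to a receiver (Bob) in such a way that a warden (Willie) cannot tell whether she transmitted. Bash \textit{et al.} \cite{BGT} proved that on an additive white Gaussian noise (AWGN) channel she can send on the order of $\sqrt n$ bits in $n$ channel uses. Che \textit{et al.} \cite{CBJ}, Wang \textit{et al.} \cite{WWZ} and Bloch \cite{Bloch} extended this law to discrete channels. In that regime no secret key is needed if Bob's channel is better than Willie's, and otherwise on the order of $\sqrt n$ key bits suffice \cite{Bloch}. Zhang \textit{et al.} \cite{ZBJ} studied the key length in the presence of a hostile jammer.

Sobers \textit{et al.} \cite{Sobers} obtained a positive rate by adding a friendly jammer that is uninformed, meaning that it has no coordination with Alice. In their discrete-time scheme the whole codebook is secret, and Alice's power is proportional to the covertness parameter $\epsilon$. Other jamming strategies and other degrees of coordination are considered in \cite{Chen,ZBN}. In continuous time, a timing offset can help Willie separate Alice from the jammer \cite{SobersCT}, so different constructions are required.

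Li, Towsley and Goeckel \cite{LTG} gave such constructions; see also the later work \cite{LSTG,GSTG}. They showed that on the order of $WT$ covert bits can be sent in $T$ seconds over approximate bandwidth $W$, both when the path-loss to Willie is known and when only upper and lower bounds on it are known. Both constructions use an infinite key, and \cite{LTG} leaves finite keys and scaling constants as open questions. For unknown path-loss, their jammer sends on the order of $\epsilon^{-2}$ pulse trains as strong as Alice's. With a fixed total jamming power, this leaves her a rate of $\mathcal O(\epsilon^2)$.

In this paper we replace the infinite key by a constant number of bits, and we find that number. Let $\cG$ be the interval of possible gains of Alice's signal relative to the jammer's at Willie, and let $h$ be the corresponding gain at Bob. We require covertness for every gain in $\cG$, every delay in a bounded range and every noise level. For a uniform message and average error probability $\delta$, we prove the following.
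\begin{enumerate}
\item A rate proportional to $\epsilon$ is achievable with $\log_2(1/(\epsilon\delta))+\mathcal O(1)$ key bits in total, even if $\cG$ has no positive lower bound. If $h\notin\cG$, such a rate is achievable with no key (Theorem~\ref{th:const}).
\item If $h\in\cG$ and $\cG$ is bounded away from zero, the least number of keys that supports a positive rate is
\[
\frac{1+o(1)}{\epsilon\lambda_\delta}\qquad(\epsilon\to0),
\]
where $\lambda_\delta$ is defined after \eqref{eq:psi}. For small $\epsilon$ and $\delta$ this is $\log_2(1/(\epsilon\delta))-2+o(1)$ bits. Any fixed factor more keys already allows a rate proportional to $\epsilon$ (Theorems~\ref{th:sharp}--\ref{th:main}).
\item No scheme has rate above $\mathcal O(\epsilon)$, whatever its key length (Theorem~\ref{th:rate}).
\end{enumerate}
We know of no earlier scheme with an uninformed jammer that attains a positive rate with a bounded key against a warden who hears as well as Bob. Our scheme hides the transmission, but we do not claim that it keeps the content secret.

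The proofs build on several earlier ideas. Having the jammer imitate a random number of copies of Alice at random power levels is from \cite[Sec.~IV]{LTG}. Our copies are codewords from a common public codebook, as in unsourced random access \cite{Pol}. We draw their numbers uniformly, in analogy with the uniform power of \cite{Sobers} and with uniform padding in differential privacy \cite{Pad}. In that field it is also known that replacing a Poisson count by a more dispersed one reduces the number of dummy messages from quadratic to linear \cite{GKMP}. The lower bound on the key exchanges Alice's codeword with another one, as in symmetrization for arbitrarily varying channels \cite{CN}. Our jammer is friendly, so the main work is to show that covertness itself forces the other codeword to be present.

\section{System Model and Metrics}
\subsection{System Model}
Alice has a message $U$, uniform on $\{1,\dots,M\}$. She and Bob share an independent key $S$, uniform on $\{1,\dots,K\}$ and used once; $K=1$ means that there is no key. If she transmits, she maps $(S,U)$ and her private randomness to a real waveform $\xa$. The jammer sends a random real waveform $\xj$ that is independent of all of these and of her decision. It shares no randomness with Bob. Both waveforms vanish outside $[0,T]$, and every realization satisfies
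\[
\|\xa\|^2\le\sa^2T,\qquad \|\xj\|^2\le\sj^2T,
\]
where $\|\cdot\|$ is the $L^2(\mathbb R)$ norm. \emph{Approximate bandwidth $W$} means that the energy of each waveform outside the band $[-W,W]$ is $o(T)$, uniformly over realizations, as $T\to\infty$.

We use the channels of \cite{LTG}, scaled and shifted so that the jammer has unit gain and zero delay at each receiver. Willie and Bob observe, for all $t$,
\begin{align*}
z(t)&=g\,\xa(t-\tau)+\xj(t)+N^{(w)}(t),\\
y(t)&=h\,\xa(t-\tau_b)+\xj(t)+N^{(b)}(t),
\end{align*}
with $\xa=0$ if Alice is silent. The noises are white and Gaussian, with power spectral densities $N_0^{(w)}/2$ and $N_0^{(b)}/2$. In terms of the distances from the jammer and Alice to Willie and the path-loss exponent $r$, we have $g=(d_{jw}/d_{aw})^{r/2}$.

Bob's parameters $h>0$, $N_0^{(b)}>0$ and $\tau_b\in[-\tau_{\max},\tau_{\max}]$ are fixed. Of Willie's channel, the other parties know only that $|\tau|\le\tau_{\max}$ and $g\in\cG$. Here either $\cG=[G_0,G_1]$ with $0<G_0\le G_1$, or $\cG=(0,G_1]$, in which case we put $G_0=0$. The two scenarios of \cite{LTG} are $G_0=G_1$ and $0<G_0<G_1$.

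\subsection{Metrics}
\subsubsection{Willie}
Willie knows his channel, the encoder (including the codebook) and the law of $\xj$. Let $P_0$ and $P_1$ be the laws of $z$ when Alice is silent and when she transmits. The least sum of his false alarm and missed detection probabilities is $1-\TV(P_0,P_1)$, where $\TV$ is the total variation distance. A scheme is \emph{$\epsilon$-covert} if $\TV(P_0,P_1)\le\epsilon$ for all $g\in\cG$, $|\tau|\le\tau_{\max}$ and $N_0^{(w)}>0$.

\subsubsection{Bob}
Bob estimates $U$ from $y$ and $S$. Let $P_e$ be his average error probability when Alice transmits. For $\epsilon,\delta\in(0,1)$, the pair $(R,K)$ is \emph{$(\epsilon,\delta)$-achievable} if for all large $T$ there are $\epsilon$-covert schemes of approximate bandwidth $W$ with $K$ keys, $M\ge e^{RT}$ and $P_e\le\delta$. Note that $K$ does not depend on $T$. We write $K^*(\epsilon,\delta)$ for the least $K$ for which some $R>0$ is achievable.

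The answer is expressed through the function
\begin{equation}\label{eq:psi}
\Psi(x)=1-\int_0^1\!\!\int_0^1e^{-xuv}\,du\,dv,\qquad x\ge0.
\end{equation}
It increases from $0$ to $1$, and $e^{-x}/4\le\Psi'(x)\le1/4$. We set $\lambda_\delta=\Psi^{-1}(\delta)$, so that $\lambda_\delta\sim4\delta$ as $\delta\to0$. We also use the numbers
\begin{equation}\label{eq:L}
L_j=\E\frac{Y}{Y+1}=1-\int_0^1\Big(1-\frac uK\Big)^j du,
\end{equation}
where $Y$ is binomial with parameters $j$ and $1/K$. The second form follows from $1/(Y+1)=\int_0^1(1-u)^Ydu$. It shows that $L_0=0$ and $0\le L_{j+1}-L_j\le1/(2K)$.

\section{Achievable Covert Communications: Constant Key Length}
The jammer will send decoys, which are codewords from Alice's public codebook with random amplitudes and starting times. To Willie, Alice's signal looks like one more decoy. The only purpose of the key is to tell Bob which codeword is hers.

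\subsection{Construction}
\subsubsection{Codebook}
Let $D=\sqrt{T/W}$ and $n=\lfloor W(T-D)\rfloor-1$, so that $n\sim WT$. Let $p$ be the pulse given in the Appendix. It is bandlimited to $[-W,W]$, and its shifts by multiples of $1/W$ are orthonormal. A \emph{label} is a pair consisting of a key and a message. For each label $u$, put
\[
b_u(t)=\sum_{i=1}^n s_{u,i}\,p(t-i/W),\qquad s_{u,i}\in\{-1,1\},
\]
so that $\|b_u\|^2=n$. The signs are chosen in Lemma~\ref{lem:bob} and are public. Let $\bar b_u$ be the restriction of $b_u$ to $[0,(n+1)/W]$. The Appendix shows that $\|b_u-\bar b_u\|$ is bounded by an absolute constant.

Fix $w>0$, and associate with each \emph{level} $\xi\in\mathbb R$ the amplitude $a(\xi)=Ae^{w\xi}$, where $A$ is given in \eqref{eq:A} below. A \emph{burst} with level $\xi$, label $u$ and starting time $t_0$ is the waveform $a(\xi)\bar b_u(t-t_0)$. A gain $g$ adds $\theta(g)=(\ln g)/w$ to the level. We put $\theta(0)=-\infty$ and $\theta_b=\theta(h)$.

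\subsubsection{Alice}
Alice sends one burst with label $(S,U)$. Its starting time is uniform on $[0,D]$, and its level is drawn independently from the density
\[
f(\xi)=6\xi(1-\xi),\qquad 0\le\xi\le1.
\]
We write $f_\theta(\xi)=f(\xi-\theta)$.

\subsubsection{Jammer}
A \emph{plan} with parameters $(w,\epsilon',B)$, where $B\ge1$, is a countable family of probability densities $q_k$ and positive integers $m_k$ with three properties.
\begin{itemize}
\item[(P1)] Every $q_k$ is supported in $\Omega=[\theta(G_0),\theta(G_1)+1]$.
\item[(P2)] For every $g\in\cG$ there are $c_k\ge0$ with $f_{\theta(g)}=\sum_kc_kq_k$ almost everywhere and $\sum_kc_k/m_k\le\epsilon'$.
\item[(P3)] For every closed interval of length one, the sum of $m_k-1$ over those $k$ for which the support of $q_k$ meets the interval is at most $B$.
\end{itemize}
Given a plan, the jammer draws for each $k$ a number uniformly from $\{0,\dots,m_k-1\}$ and generates that many \emph{decoys of type $k$}. Each is a burst with level drawn from $q_k$, a uniform label, and a starting time uniform on $[0,D]$. All draws are independent. The jammer sends the sum of the decoys, unless this sum violates its energy constraint, in which case it sends nothing.

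By (P1) and (P3), the decoy amplitudes have a sum bounded independently of $T$, and their squares sum to at most $BG_1^2A^2e^{2w}/(1-e^{-2w})$. We choose
\begin{equation}\label{eq:A}
A^2=\frac{e^{-2w}}{BW}\min\Big\{\sa^2,\ \frac{\sj^2(1-e^{-2w})}{2G_1^2}\Big\}.
\end{equation}
Then the squared decoy amplitudes sum to at most $\sj^2/(2W)$. Alice's squared amplitude is at most $\sa^2/W$, so she meets her energy constraint. The bandwidth constraint is checked in the Appendix.

\subsubsection{Bob}
For each of the $M$ labels $u$ with key $S$, Bob computes
\[
\Gamma_u=\max_t\frac1n\langle y,b_u(\cdot-t)\rangle,
\]
where $t$ runs over the multiples of $1/(nW)$ in $[-\tau_{\max}-1/W,\,D+\tau_{\max}+1/W]$. This grid has $\mathcal O(T^{3/2})$ points. He lists the labels with
\[
a(\theta_b-\tfrac12)\le\Gamma_u\le a(\theta_b+\tfrac32)
\]
and outputs the message of a uniformly chosen member of the list. If the list is empty, he outputs any message.

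\subsection{Analysis}
Define
\[
\rho=a(\theta_b-\tfrac12)-a(\theta_b-1),\qquad
E_0=\frac{\sj^2+h^2\sa^2}{W}+N_0^{(b)}.
\]
Since $\rho=hA(e^{-w/2}-e^{-w})$, equation \eqref{eq:A} gives
\begin{equation}\label{eq:R}
R:=\frac{W\rho^2}{256E_0}=\frac{c_w}{B},
\end{equation}
where $c_w>0$ depends only on $w,W,h,G_1,\sa,\sj$ and $N_0^{(b)}$. Call a decoy \emph{confusable} if its level lies in $[\theta_b-1,\theta_b+2]$, and let $J_{\rm c}$ be the number of confusable decoys.

\begin{lemma}\label{lem:bob}
Fix a plan and let $M=\lceil e^{RT}\rceil$. There are numbers $\pi_T\to0$, not depending on $K$, and a choice of the signs, such that the sum of the decoys violates the energy constraint with probability at most $\pi_T$, and
\[
P_e\le\E L_{J_{\rm c}}+\pi_T .
\]
\end{lemma}
\begin{proof}
Draw the signs independently and uniformly. Let $\rho'=\frac18\min\{\rho,\sj/\sqrt W\}$. By (P3) there is a level $\xi_*<\theta_b-1$, not depending on $T$, such that the amplitudes of the decoys below $\xi_*$ always sum to at most $\rho'$. Call the other decoys, and Alice's burst, \emph{strong}. The number of strong bursts is bounded independently of $T$. Let $a_i,u_i,t_i$ be their amplitudes, labels and starting times at Bob. The sum of all bursts at Bob is $v+v'$, where
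\[
v=\sum_{i\ \rm strong}a_ib_{u_i}(\cdot-t_i),\qquad\|v'\|\le\rho'\sqrt n+\mathcal O(1).
\]
Let $v_u$ be the sum of the terms of $v$ whose label is not $u$. Consider three events.
\begin{itemize}
\item[(E1)] The strong bursts have distinct labels.
\item[(E2)] $|\langle b_{u_i}(\cdot-t_i),b_{u_{i'}}(\cdot-t_{i'})\rangle|\le n^{3/4}$ for all strong $i\ne i'$.
\item[(E3)] For every label $u$ with key $S$ and every grid point $t$, both $|\langle v_u,b_u(\cdot-t)\rangle|$ and $|\langle N^{(b)},b_u(\cdot-t)\rangle|$ are at most $n\rho/8$.
\end{itemize}

Event (E1) fails with probability $\mathcal O(1/M)$. For a fixed waveform $x$, the product $\langle x,b_u(\cdot-t)\rangle$ is a weighted sum of independent signs. By Bessel's inequality, the squared weights sum to at most $\|x\|^2$. So, given (E1), Chebyshev's inequality shows that (E2) fails with probability $\mathcal O(n^{-1/2})$.

On (E2), every partial sum of $v$ has squared norm at most $n\sum a_i^2+\mathcal O(n^{3/4})$, the sum being over its terms. Hence, for large $T$, we have $\|v_u\|^2\le nE_0$ for all $u$. Also, the sum of all decoys has norm at most $(2^{-1/2}+\frac18+o(1))\sj\sqrt{n/W}\le\sj\sqrt T$, so the jammer does send it.

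Given the levels, labels and starting times, $v_u$ is independent of the signs of $b_u$. Hoeffding's inequality gives
\[
P\big(\|v_u\|^2\le nE_0,\ |\langle v_u,b_u(\cdot-t)\rangle|>n\rho/8\big)\le2e^{-n\rho^2/(128E_0)}.
\]
The noise term in (E3) is Gaussian with variance $nN_0^{(b)}/2$ and obeys the same bound. There are $\mathcal O(MT^{3/2})$ pairs $(u,t)$. By \eqref{eq:R} and the union bound, all three events hold except with probability at most some $\pi_T\to0$, uniformly in $K$. Fix signs for which this remains true.

Suppose the three events hold. Let $\alpha_u$ be the amplitude of the strong burst with label $u$, or $0$ if there is none. Since $b_u$ is bandlimited, $\|b_u(\cdot-t)-b_u(\cdot-t')\|\le2\pi W|t-t'|\sqrt n$. The burst with label $u$ therefore contributes at most $\alpha_u$ to the normalized correlation at every grid point, and at least $\alpha_u(1-2\pi/n)$ at the nearest one. For large $T$ and every label $u$ with key $S$, it follows that
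\[
|\Gamma_u-\alpha_u|\le3\rho/8+o(1)<\rho .
\]
Alice's level at Bob lies in $[\theta_b,\theta_b+1]$. Moreover, $a(\xi+\frac12)-a(\xi)\ge\rho$ for $\xi\ge\theta_b-1$, and $\rho<a(\theta_b-\frac12)$. Thus the list contains her label, and each other member is the label of a confusable decoy with key $S$. If there are $Y$ such decoys, Bob errs with probability at most $Y/(Y+1)$. Given $J_{\rm c}$ alone, $Y$ is binomial with parameters $J_{\rm c}$ and $1/K$, so \eqref{eq:L} completes the proof.
\end{proof}

\begin{lemma}\label{lem:willie}
With these signs, $\TV(P_0,P_1)\le\epsilon'+\tau_{\max}/D+2\pi_T$ for every channel that Willie may have.
\end{lemma}
\begin{proof}
Independent noise cannot increase $\TV$, so we give Willie the noiseless waveform. At a cost of $2\pi_T$, assume that the jammer always sends the sum of its decoys. At a further cost of $|\tau|/D$, assume that the starting time of Alice's burst at Willie is uniform on $[0,D]$. Her label is uniform, and her level at Willie has density $\sum_kc_kq_k$. Her burst thus has the law of a decoy whose type is $k$ with probability $c_k$.

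Adding one decoy of type $k$ changes the law of the number of such decoys from uniform on $\{0,\dots,m_k-1\}$ to uniform on $\{1,\dots,m_k\}$. These laws are at distance $1/m_k$. Given the numbers of decoys of all types, the waveform has the same law in both cases. By convexity of $\TV$ and (P2), the distance is at most $\sum_kc_k/m_k\le\epsilon'$.
\end{proof}

Together, the lemmas show that
\begin{equation}\label{eq:crit}
\epsilon'<\epsilon\ \text{ and }\ \E L_{J_{\rm c}}<\delta
\quad\Longrightarrow\quad (c_w/B,K)\text{ is $(\epsilon,\delta)$-achievable.}
\end{equation}

\subsection{Covert Limit}
It remains to find a plan with $B=\mathcal O(1/\epsilon)$ that serves a continuum of gains. A \emph{dyadic interval of order $l\ge0$} is an interval $[i2^{-l},(i+1)2^{-l}]$ with $i$ an integer. The three \emph{basic densities} of an interval $[\alpha,\alpha']$ are the densities on it proportional to
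\[
(\xi-\alpha)^2,\qquad(\xi-\alpha)(\alpha'-\xi),\qquad(\alpha'-\xi)^2 .
\]

\begin{lemma}\label{lem:dyadic}
The restriction of $f_\theta$ to any interval $I\subset[\theta,\theta+1]$ is a nonnegative combination of the basic densities of $I$. The maximal dyadic intervals in $[\theta,\theta+1]$ partition it up to a null set, and those of order $l$ have total $f_\theta$-mass at most $24\cdot4^{-l}$.
\end{lemma}
\begin{proof}
On $I=[\alpha,\alpha']$, each of the factors $\xi-\theta$ and $\theta+1-\xi$ is a nonnegative combination of $\xi-\alpha$ and $\alpha'-\xi$. Multiplying gives the first claim.

The partition is the usual Whitney decomposition: every interior point lies in a maximal dyadic interval, and distinct maximal intervals have disjoint interiors. The parent of a maximal interval of order $l$ is not contained in $[\theta,\theta+1]$, so it contains an endpoint. The interval therefore lies within $2^{1-l}$ of an endpoint. The mass within that distance of the two endpoints is at most $2\int_0^{2^{1-l}}6\xi\,d\xi=24\cdot4^{-l}$.
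\end{proof}

\begin{theorem}\label{th:const}
Let $G_0\ge0$. There is $c>0$, depending only on the parameters of the system, such that for all $\epsilon,\delta\in(0,1)$ the pair $(c\epsilon,K)$ is $(\epsilon,\delta)$-achievable with
\[
K=\begin{cases}\lceil 8000/(\epsilon\delta)\rceil,&h\in\cG,\\ 1,&h\notin\cG.\end{cases}
\]
\end{theorem}
\begin{proof}
Let $\beta=164/\epsilon$. Take as the $q_k$ the basic densities of all dyadic intervals contained in $\Omega$, with $m_k=\lceil\beta2^{-3l/2}\rceil$ for intervals of order $l$. Then (P1) holds. Since $\sum_{l\ge0}2^{-l/2}<3.415$, Lemma~\ref{lem:dyadic} gives (P2) with
\[
\sum_k\frac{c_k}{m_k}\le\sum_{l\ge0}\frac{24\cdot4^{-l}}{\beta2^{-3l/2}}\le\frac{82}\beta=\frac\epsilon2 .
\]
A unit interval meets at most $2^l+2\le3\cdot2^l$ dyadic intervals of order $l$. The sum in (P3) is therefore at most $\sum_l9\cdot2^l\beta2^{-3l/2}\le31\beta$, and we may take $B=5084/\epsilon$.

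If $h\in\cG$, take $w=1$. Then $J_{\rm c}\le3B$, so $\E L_{J_{\rm c}}\le3B/(2K)<\delta$. If $h\notin\cG$, take $w$ so small that $|\ln(h/g)|\ge3w$ for all $g\in\cG$. Then $[\theta_b-1,\theta_b+2]$ is disjoint from $\Omega$, and $J_{\rm c}=0$. In both cases \eqref{eq:crit} applies.
\end{proof}

Since $c$ does not depend on $\delta$, and $\pi_T$ does not depend on $K$, the same rate is attained with $P_e\to0$ if $K$ tends to infinity with $T$, however slowly.

\section{Achievable Covert Communications: Fewest Keys}
We now assume $G_0>0$, as in \cite{LTG}. When Alice spreads her amplitude widely, the unknown gain shifts her level only slightly. Almost all decoys can then be of a single type.

\subsection{Construction}
Enlarging $\cG$ if necessary, assume $G_0<G_1$. Let $\gamma=2^{-l_0}$, where $l_0$ is an integer large enough that $86\sqrt\gamma<1$, and set $w=\gamma^{-1}\ln(G_1/G_0)$. In describing the plan we measure levels from $\theta(G_0)$. Then $\theta(g)$ ranges over $[0,\gamma]$ and $\Omega=[0,1+\gamma]$. The plan has three parts:
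\begin{itemize}
\item the \emph{main} density, proportional to $(\xi-\gamma)(1-\xi)$ on $[\gamma,1]$, with $m_k=m:=\lceil1/((1-86\sqrt\gamma)\epsilon)\rceil$;
\item the two densities proportional to $\xi-\gamma$ and to $1-\xi$ on $[\gamma,1]$, each with $m_k=\lceil\sqrt\gamma/\epsilon\rceil$;
\item the basic densities of the dyadic intervals contained in $[0,\gamma]$ or $[1,1+\gamma]$, with $m_k=\lceil2^{-3l/2}/\epsilon\rceil$ for order $l\ge l_0$.
\end{itemize}

\subsection{Analysis}
Fix $\theta\in[0,\gamma]$. On $[\gamma,1]$ we have
\[
f_\theta(\xi)=6(\xi-\theta)(1+\theta-\xi)\ge6(\xi-\gamma)(1-\xi).
\]
The right side is $(1-\gamma)^3$ times the main density. The difference of the two sides is affine and nonnegative. It is therefore a nonnegative combination of the two linear densities, with total weight at most $1-(1-\gamma)^3\le3\gamma$.

The rest of the support of $f_\theta$ consists of $[\theta,\gamma]$ and $[1,1+\theta]$. Split each into maximal dyadic intervals. An interval of order $l$ obtained in this way lies within $2^{1-l}$ of $\theta$ or of $1+\theta$. Indeed, for $l>l_0$ its parent contains that point, and for $l=l_0$ the interval itself does. So the mass bound of Lemma~\ref{lem:dyadic} holds again. Hence (P2) holds with
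\[
\sum_k\frac{c_k}{m_k}\le(1-86\sqrt\gamma)\epsilon+3\sqrt\gamma\,\epsilon+24\epsilon\sum_{l\ge l_0}2^{-l/2}\le(1-\sqrt\gamma)\epsilon .
\]
The plan has $2\gamma2^l$ dyadic intervals of order $l$. The sum of $m_k-1$ over all types except the main one is thus at most
\begin{equation}\label{eq:minor}
\frac{2\sqrt\gamma}\epsilon+\frac{6\gamma}\epsilon\sum_{l\ge l_0}2^{-l/2}\le\frac{23\sqrt\gamma}\epsilon .
\end{equation}

The number of main decoys has the law of $\lfloor mv\rfloor$ with $v$ uniform on $[0,1]$. For $K\ge2$ and $u\in[0,1]$ we have $(1-u/K)^j\ge e^{-ju/(K-1)}$. Counting every decoy as confusable, and using \eqref{eq:L}, \eqref{eq:minor} and $L_{j+1}-L_j\le1/(2K)$, we obtain
\begin{equation}\label{eq:upper}
\E L_{J_{\rm c}}\le\Psi\Big(\frac m{K-1}\Big)+\frac{12\sqrt\gamma}{\epsilon K}.
\end{equation}

\subsection{Covert Limit}
\begin{theorem}\label{th:sharp}
Let $G_0>0$, $\eta\in(0,1]$ and $\delta_0\in(0,1)$. There are $c,\epsilon_0>0$, depending only on $\eta$, $\delta_0$ and the parameters of the system, such that for all $\epsilon\le\epsilon_0$ and $\delta\le\delta_0$ the pair $(c\epsilon,K)$ is $(\epsilon,\delta)$-achievable with
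\[
K=\Big\lfloor\frac{1+\eta}{\epsilon\lambda_\delta}\Big\rfloor .
\]
\end{theorem}
\begin{proof}
Write $\lambda=\lambda_\delta$ and $\bar\lambda=\lambda_{\delta_0}$. Choose $\gamma$ so small that $(1-86\sqrt\gamma)^{-1}\le1+\eta/8$ and $12\sqrt\gamma<\eta e^{-\bar\lambda}/24$. Let $\epsilon_0=\min\{\eta/8,\eta/(4\bar\lambda)\}$. For $\epsilon\le\epsilon_0$,
\[
m\le\frac{1+\eta/4}\epsilon,\qquad K-1\ge\frac{1+\eta/2}{\epsilon\lambda}.
\]
Thus $K\ge2$ and $m/(K-1)\le(1-\eta/6)\lambda$. By \eqref{eq:upper} and the lower bound on $\Psi'$,
\[
\E L_{J_{\rm c}}\le\delta-\frac{\eta\lambda e^{-\bar\lambda}}{24}+12\sqrt\gamma\,\lambda<\delta .
\]
By \eqref{eq:minor}, (P3) holds with $B=2/\epsilon$. Since $w$ depends on neither $\epsilon$ nor $\delta$, \eqref{eq:crit} gives the claim with $c=c_w/2$.
\end{proof}

\section{Converse Results}
In this section the encoder, the decoder and the law of the jamming waveform are arbitrary. The idea behind the key bound is as follows. If adding a codeword hardly changes the law of the background, then the background must behave as though it already contained on the order of $1/\epsilon$ codewords. When one of them carries Alice's key, Bob cannot tell it from hers.

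\subsection{Analysis}
Fix an $\epsilon$-covert scheme and assume $h\in\cG$. We represent observations by their coefficients in an orthonormal basis of $L^2(\mathbb R)$. We may assume that the decoder $\hat U$ is deterministic, by fixing its randomness at a best value.

Let $\omega$ consist of $S$, $U$ and Alice's private randomness, and let $X(\omega)=h\xa(\cdot-\tau_b)$. For a finite measure $\mu$, write $\mu*X$ for its convolution with the law of $X(\omega)$. Let $Q$ be the law of Bob's observation when Alice is silent. Bob's channel is one that Willie may have, so
\begin{equation}\label{eq:inv}
\TV(Q,Q*X)\le\epsilon .
\end{equation}
This is the only consequence of covertness that we use for the key bound. It also follows from covertness against a single warden with Bob's gain and delay and with $N_0^{(w)}\le N_0^{(b)}$.

Let $\chi$, with values in $[0,1]$, be the density of the minimum $Q\wedge(Q*X)$ with respect to $Q*X$. Define $\cT\mu=\chi\cdot(\mu*X)$. The map $\cT$ is linear and does not increase mass. The measure $\nu=Q-\cT Q$ is nonnegative, and by \eqref{eq:inv} its mass is at most $\epsilon$. Telescoping gives, for every $J\ge1$,
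\begin{equation}\label{eq:tel}
Q=\sum_{j=0}^{J-1}\cT^j\nu+\cT^JQ .
\end{equation}

Let $e(v)=P\big(\hat U(v+X(\omega),S)\ne U\big)$, so that $P_e=\int e\,dQ$. Let $\omega_1,\omega_2,\dots$ be independent copies of $\omega$, with keys $S_i$, messages $U_i$ and signals $X_i$. For a fixed $v$, put $\phi_0=1$ and
\[
\phi_j(\omega_1,\dots,\omega_j)=\frac1{j!}\sum_{\pi}\prod_{i=1}^j\chi\big(v+X_{\pi(1)}+\dots+X_{\pi(i)}\big),
\]
where $\pi$ runs over the permutations of $\{1,\dots,j\}$. This function is symmetric and takes values in $[0,1]$. Define
\[
e_j(v)=\E\big[\phi_j\,e(v+X_1+\dots+X_j)\big],\qquad d_j(v)=\E\phi_j^2-\E\phi_{j+1}^2 .
\]
By the definition of $\cT$ and the exchangeability of the $\omega_i$,
\begin{equation}\label{eq:paths}
\int e\,d(\cT^j\mu)=\int e_j\,d\mu,\qquad\int d(\cT^j\mu)=\int\E\phi_j\,d\mu .
\end{equation}

The weight $\phi_j$ could favor some codewords over others, and Bob could exploit this. The next lemma bounds his gain in terms of the $d_j$, whose sum is at most one.

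\begin{lemma}\label{lem:swap}
For every $v$, we have $d_j\ge0$, $\sum_jd_j\le1$, and
\begin{equation}\label{eq:swap}
e_j\ge L_j\,\E\phi_j-\frac1{2K}\Big(\sqrt j+j\sqrt{2d_j}+\frac jM\Big).
\end{equation}
\end{lemma}
\begin{proof}
Clearly $d_0\ge0$ and \eqref{eq:swap} holds for $j=0$. Let $j\ge1$. For $1\le i\le j+1$, let $F_i$ be $\phi_j$ evaluated at $\omega_1,\dots,\omega_{j+1}$ with $\omega_i$ omitted.

\emph{Step 1: the $F_i$ are close to each other.} Grouping permutations by their last entry gives
\[
\phi_{j+1}=\chi(v+X_1+\dots+X_{j+1})\cdot\frac1{j+1}\sum_iF_i .
\]
Since $0\le\chi\le1$ and the $F_i$ are exchangeable,
\[
\E\phi_{j+1}^2\le\E\Big(\frac1{j+1}\sum_iF_i\Big)^2=\E\phi_j^2-\frac j{2(j+1)}\E(F_1-F_2)^2 .
\]
Thus $\E(F_1-F_2)^2\le4d_j$. In particular $d_j\ge0$, and $\sum_jd_j\le1$ by telescoping.

Given $\omega_3,\dots,\omega_{j+1}$, the variables $F_1$ and $F_2$ are independent and identically distributed. Let $F_*$ be their conditional mean. Then $\E(F_1-F_*)^2=\frac12\E(F_1-F_2)^2\le2d_j$. The key $S_1$ is uniform and independent of $(F_1,F_*,S_2)$, so $\E[|F_1-F_*|\one\{S_1=S_2\}]\le\sqrt{2d_j}/K$. By symmetry the same holds for $F_2$. Hence
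\begin{equation}\label{eq:close}
\E\big[|F_1-F_2|\one\{S_1=S_2\}\big]\le\frac{2\sqrt{2d_j}}K .
\end{equation}

\emph{Step 2: Bob decodes one message per key.} Let $I_i$ be the indicator of the event $\hat U(v+X_1+\dots+X_{j+1},S_i)\ne U_i$. By exchangeability,
\begin{equation}\label{eq:exch}
e_j=\E[F_{j+1}I_{j+1}]=\frac1{j+1}\E\sum_iF_iI_i .
\end{equation}
Partition the indices into classes according to their keys. Within a class $C$, all indices with $I_i=0$ have the same message. If there are $k\ge1$ of them, they form $\binom k2\ge k-1$ pairs with equal messages. Since $0\le F_i\le1$,
\[
\sum_{i\in C}F_iI_i\ge\sum_{i\in C}F_i-\max_{i\in C}F_i-\sum_{\{i,i'\}\subset C}\one\{U_i=U_{i'}\},
\]
where $\{i,i'\}$ runs over pairs of distinct indices. Also,
\[
\max_{i\in C}F_i\le\frac1{|C|}\sum_{i\in C}F_i+\frac12\sum_{\{i,i'\}\subset C}|F_i-F_{i'}| .
\]
Let $C_i$ be the class of $i$. Summing over classes gives
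\[
\sum_iF_iI_i\ge\sum_iF_i\Big(1-\frac1{|C_i|}\Big)-\sum_{i<i'}\one\{S_i=S_{i'}\}\Big(\frac{|F_i-F_{i'}|}2+\one\{U_i=U_{i'}\}\Big).
\]
With \eqref{eq:close} and \eqref{eq:exch}, this yields
\begin{equation}\label{eq:step2}
e_j\ge\E\Big[F_{j+1}\Big(1-\frac1{|C_{j+1}|}\Big)\Big]-\frac j{2K}\Big(\sqrt{2d_j}+\frac1M\Big).
\end{equation}

\emph{Step 3: the collision term concentrates.} Let $n_s$ be the number of $i\le j$ with $S_i=s$. Averaging over $S_{j+1}$ turns the first term of \eqref{eq:step2} into $\E[\phi_jZ]$, where
\[
Z=\frac1K\sum_{s=1}^K\frac{n_s}{n_s+1},\qquad\E Z=L_j .
\]
Changing one key changes $Z$ by at most $1/(2K)$. The Efron--Stein inequality \cite[Th.~3.1]{BLM} states that $\operatorname{Var}Z\le\frac12\sum_i\E(Z-Z^{(i)})^2$, where $Z^{(i)}$ is obtained by independently resampling the $i$th of the independent arguments of $Z$. It gives $\operatorname{Var}Z\le j/(8K^2)$. Therefore
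\[
\E[\phi_jZ]\ge L_j\E\phi_j-\E|Z-L_j|\ge L_j\E\phi_j-\frac{\sqrt j}{2K},
\]
and \eqref{eq:swap} follows.
\end{proof}

\subsection{Limit on the Key}
The following bounds do not involve $T$, $W$ or the power constraints.

\begin{theorem}\label{th:key}
If $h\in\cG$, every $\epsilon$-covert scheme with $K$ keys and $M$ messages satisfies
\begin{align}
P_e&\ge\Psi\Big(\frac1{\epsilon K}\Big)-\frac{10\sqrt\epsilon+6/M}{\epsilon K},\label{eq:key1}\\
P_e&\ge\frac{(1-\epsilon)^2-1/M}{2K}.\label{eq:key2}
\end{align}
\end{theorem}
\begin{proof}
Let $m=\lceil1/\epsilon\rceil$. Since $\sum_j\int d_j\,dQ\le1$, some $J\in\{m,\dots,2m-1\}$ has $\int d_J\,dQ\le1/m$. Note that $1/\epsilon\le J\le3/\epsilon$. Let $p_0,\dots,p_J$ be the masses of the terms of \eqref{eq:tel}. They sum to one, and $p_j\le\epsilon$ for $j<J$. Integrate $e$ against \eqref{eq:tel}, and apply \eqref{eq:paths} and Lemma~\ref{lem:swap}. Using $\sum_{j<J}\sqrt{d_j}\le\sqrt J$ and $\int\sqrt{d_J}\,dQ\le m^{-1/2}$, we get
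\[
P_e\ge\sum_{j=0}^Jp_jL_j-\frac\Delta{2K},
\]
where
\begin{align*}
\Delta&=\epsilon\Big((1+\sqrt2)J^{3/2}+\frac{J^2}M\Big)+\sqrt J+J\sqrt{\frac2m}+\frac JM\\
&\le(6+3\sqrt2)\sqrt J+\frac{4J}M\le\frac{18}{\sqrt\epsilon}+\frac{12}{\epsilon M}.
\end{align*}

For every $i$ we have $p_0+\dots+p_i\le\min\{1,(i+1)\epsilon\}$. So the distribution $(p_j)$ stochastically dominates that of $\lfloor t/\epsilon\rfloor$ with $t$ uniform on $[0,1]$. The sequence $L_j$ is nondecreasing, and $L_j\ge1-\int_0^1e^{-ju/K}du$. Hence
\[
\sum_jp_jL_j\ge1-\int_0^1\!\!\int_0^1e^{-\lfloor t/\epsilon\rfloor u/K}\,du\,dt\ge\Psi\Big(\frac1{\epsilon K}\Big)-\frac1K .
\]
Since $1/K\le\sqrt\epsilon/(\epsilon K)$, this proves \eqref{eq:key1}.

For \eqref{eq:key2}, use \eqref{eq:exch} with $j=1$. If $S_1=S_2$ and $U_1\ne U_2$, then $I_1+I_2\ge1$, so $F_1I_1+F_2I_2\ge F_1F_2$. Therefore
\[
2e_1\ge\E[F_1F_2\one\{S_1=S_2\}]-\frac1{KM}
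=\frac{\E\big[(\E[\phi_1\mid S_1])^2\big]-1/M}K\ge\frac{(\E\phi_1)^2-1/M}K .
\]
As $\cT Q\le Q$, we have $P_e\ge\int e_1\,dQ$. Also $\int\E\phi_1\,dQ$ is the mass of $\cT Q$, which is at least $1-\epsilon$. Jensen's inequality completes the proof.
\end{proof}

Combining the two directions gives our main result.

\begin{theorem}\label{th:main}
\textup{(a)} If $\delta<(1-\epsilon)^2/2$, then $K^*(\epsilon,\delta)=1$ if and only if $h\notin\cG$.

\textup{(b)} Let $G_0>0$, $h\in\cG$ and $\delta_0\in(0,1)$. As $\epsilon\to0$, uniformly in $\delta\in(0,\delta_0]$,
\[
K^*(\epsilon,\delta)=\frac{1+o(1)}{\epsilon\lambda_\delta}.
\]
In particular, $K^*(\epsilon,\delta)\sim1/(4\epsilon\delta)$ as $\epsilon,\delta\to0$. The lower bound also holds when $G_0=0$ and $h\in\cG$.
\end{theorem}
\begin{proof}
A positive rate forces $M\to\infty$. Part (a) then follows from \eqref{eq:key2} and Theorem~\ref{th:const}. The upper bound in (b) is Theorem~\ref{th:sharp}.

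For the lower bound, fix $\eta\in(0,\frac12]$, and suppose that a positive rate is achievable with $K\le(1-\eta)/(\epsilon\lambda_\delta)$. Appending an unused part to the key, we may replace $K$ by its largest multiple that satisfies the same bound. Then $x=1/(\epsilon K)$ satisfies
\[
\frac{\lambda_\delta}{1-\eta}\le x\le\frac{2\lambda_\delta}{1-\eta}\le4\lambda_{\delta_0}.
\]
Thus $x-\lambda_\delta\ge\eta x$, and so $\Psi(x)-\delta\ge\eta xe^{-4\lambda_{\delta_0}}/4$. On the other hand, \eqref{eq:key1} with $M\to\infty$ gives $\Psi(x)-\delta\le10\sqrt\epsilon\,x$. These are incompatible once $40\sqrt\epsilon<\eta e^{-4\lambda_{\delta_0}}$.
\end{proof}

\subsection{Limit on the Rate}
Finally, an energy detector shows that a longer key cannot improve the order of the rate.

\begin{theorem}\label{th:rate}
Every family of $\epsilon$-covert schemes of approximate bandwidth $W$ with $P_e\le\delta$, and with any number of keys (possibly growing with $T$), satisfies
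\[
\limsup_{T\to\infty}\frac{\ln M}T\le\frac{h^2(2\sj+G_1\sa)^2}{(1-\delta)G_1^2N_0^{(b)}}\,\epsilon .
\]
\end{theorem}
\begin{proof}
Take $g=G_1$, $\tau=0$ and any fixed $N_0=N_0^{(w)}$. On $L^2[0,T]$, the energy in $[-W,W]$ is the quadratic form of an operator with eigenvalues in $[0,1]$ and trace $2WT$. Let $\Pi$ project onto its eigenvectors with eigenvalue at least $\frac12$. Then $\Pi$ has rank $d\le4WT$. Moreover, $\|\xa-\Pi\xa\|^2$ is at most twice the out-of-band energy of $\xa$, which is $o(T)$.

Willie computes $\psi=\|\Pi z-\E\Pi\xj\|^2-dN_0/2$. Let $s=\Pi\xj-\E\Pi\xj+g\Pi\xa$ and $\Lambda=(2\sj+g\sa)^2$. Given the waveforms, $\psi$ has mean $\|s\|^2\in[0,\Lambda T]$ and variance $2N_0\|s\|^2+dN_0^2/2=\mathcal O(T)$. So clipping $\psi$ to $[0,\Lambda T]$ changes its mean by $\mathcal O(\sqrt T)$ under either hypothesis. The two means of the clipped statistic differ by at most $\epsilon\Lambda T$. Since $\xa$ and $\xj$ are independent, the two means of $\psi$ differ by exactly $g^2\E\|\Pi\xa\|^2$. Hence
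\[
\E\|\xa\|^2\le\epsilon\Lambda T/g^2+o(T).
\]
Even given $S$ and $\xj$, the mutual information between $U$ and $y$ is at most the average relative entropy of Bob's signal plus noise from noise alone, namely $h^2\E\|\xa\|^2/N_0^{(b)}$. Fano's inequality gives $(1-\delta)\ln M\le h^2\E\|\xa\|^2/N_0^{(b)}+\ln2$, and the claim follows.
\end{proof}

\section{Conclusion}
With an uninformed jammer and a uniform message, covert communication at a positive rate in continuous time needs only a constant number of key bits, and such a key supports a rate of the optimal order $\epsilon$. No key is needed when Bob's relative gain lies outside the range possible at Willie. When it lies inside, and that range is bounded away from zero, the least number of keys is asymptotic to $1/(\epsilon\lambda_\delta)$ as $\epsilon\to0$.

Two constants remain open. Our bounds on the rate match only in their order in $\epsilon$, and the constant $c$ in Theorem~\ref{th:sharp} deteriorates quickly as $\eta\to0$. When Willie's gain has no positive lower bound, we determine the number of keys only up to a constant factor, that is, the key length up to a constant number of bits.

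\appendix[Bandwidth of the Construction]
We use the root-raised-cosine pulse whose Fourier transform is $\hat p(\zeta)=W^{-1/2}\cos(\pi\zeta/(2W))$ for $|\zeta|\le W$ and zero elsewhere. Since $\sum_k|\hat p(\zeta+kW)|^2=1/W$, the shifts $p(t-i/W)$ are orthonormal. Explicitly,
\[
p(t)=\frac{4\sqrt W}\pi\,\frac{\cos(2\pi Wt)}{1-16W^2t^2},
\]
where the singularities are removable. So $|p(t)|\le C_1\sqrt W/(1+W^2t^2)$ for an absolute constant $C_1$. If $t$ lies at distance $s>0$ from $[0,(n+1)/W]$, then for every choice of signs
\[
|b_u(t)|\le\sum_{i\ge1}\frac{C_1\sqrt W}{1+(Ws+i)^2}\le\frac{C_2\sqrt W}{1+Ws},
\]
with $C_2$ absolute. Squaring and integrating gives $\|b_u-\bar b_u\|^2\le2C_2^2$.

Each transmitted waveform is zero or a sum of bursts with starting times in $[0,D]$, so it vanishes outside $[0,T]$. The amplitudes of these bursts have a sum bounded independently of $T$. Replacing each $\bar b_u$ by $b_u$ therefore changes the waveform by $\mathcal O(1)$ in norm and makes it exactly bandlimited. Its energy outside $[-W,W]$ is thus $\mathcal O(1)$, uniformly over realizations.

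\end{document}
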